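# Regret of Linear and Logit Plug-In Prediction with Optimized Thresholds: The Role of the $L_1$ Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominitz and Manski (2025) use computation to study the limit maximum regret (MR) of treatment choice with misspecified linear and logit predictors. This paper asks what property of the regressors determines limit MR when covariate-specific thresholds are chosen optimally. I consider linear least squares and logit maximum likelihood, with an intercept and at least one other regressor. The state space is unrestricted. The exact results assume that every nonconstant linear index is continuously distributed. When the two treatment errors are equally costly, the minimum of limit MR is $(1-\beta)/2$, where $\beta$ is the breakdown point of least absolute deviations regression on the same regressors. The threshold ½ attains it, and adding regressors never lowers it. When the same one of the two errors is at least twice as costly as the other for everyone, no thresholds improve on the best singleton rule that uses no data. For polynomials of degree $k$ in a uniform covariate, I prove that $\beta=\sin^2[\pi/(2k+4)]$. This also determines the shortest set that can carry half the $L_1$ norm of a polynomial on an interval.

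## 1. Introduction

A planner who uses plug-in prediction fits a model for the probability of an event and treats the persons whose fitted probability exceeds a threshold. Dominitz and Manski (2025), henceforth DM, propose that model and thresholds be evaluated together by maximum regret. They observe that thresholds suited to a correct model need not suit a misspecified one.

DM regard algebraic study of fitted linear and logit models as apparently intractable, and they report computations with a covariate that takes four values. Their Table 2 contains two puzzles. With symmetric welfare and an unrestricted state space, the linear model has larger limit MR than the marginal event probability, which it nests. And a search over 6,561 threshold vectors removes only part of the difference.

This paper asks what feature of the regressors creates the regret that thresholds cannot remove. The answer comes from robust statistics. Let $\beta$ be the smallest fraction of the population that can account for half of the mean absolute value of a linear index. This is the breakdown point of least absolute deviations (LAD) regression when outcomes are contaminated.

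Suppose that welfare is symmetric, the state space is unrestricted, and nonconstant indices are continuously distributed. I show that the minimum of limit MR over all threshold functions is $(1-\beta)/2$, both for linear least squares and for logit maximum likelihood. The marginal predictor achieves ¼, whereas every such model has limit MR at least ⅜.

Section 2 gives the setting. Section 3 presents the formula and findings for asymmetric welfare. Section 4 evaluates the formula for polynomial and normal regressors. Section 5 considers finite samples, and Section 6 concludes. The longer proofs are in two appendices.

**Related Literature.** Elliott and Lieli (2013) explain why likelihood fitting of a misspecified model may serve decisions poorly. Long and Servedio (2010) and Ben-David et al. (2012) construct distributions on which minimizing a convex loss yields large classification error. Their adversary chooses the covariate distribution, and their threshold is fixed. Here the covariate distribution is given, the planner may use any threshold function, and the value is exact.

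Stoye (2009) shows that rules ignoring the data can minimize finite-sample MR when covariates are rich. Those rules may randomize. With symmetric welfare, randomization yields MR equal to ¼ in the present problem (Manski, 2009). That reasoning therefore does not give the larger bounds found here.

The quantity $\beta$ is not new. He et al. (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999) study it as a breakdown point. Dwork, McSherry, and Talwar (2007) and Karmalkar and Price (2019) obtain the value 0.239 for normal designs. Benyamini, Kroó, and Pinkus (2012) study it in approximation theory.

For polynomials of degree $k$ on $[-1,1]$, the best bounds I know are those recorded by Nakatsukasa and Townsend (2021, Section 2.4). They place the critical length $2\beta$ between $1/(k+1)^2$ and $\pi^2/[2(k+2)^2]$. Section 4.1 shows that it equals $1-\cos[\pi/(k+2)]$.

## 2. Plug-In Prediction with Linear and Logit Models

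### 2.1. Welfare and Regret

I use the welfare normalization of DM, but I permit the covariate space $X$ to be infinite. The covariate distribution $P$ is known, and $E$ denotes expectation under it. All functions are measurable. A *fraction* is a function from $X$ to $[0,1]$.

Treatment A yields expected welfare $1-p(x)$, where $p(x)=P(y=1|x)$. Treatment B yields known welfare $U(x)\in(0,1)$. A singleton rule is a function $d:X\to\{0,1\}$, with $d=1$ denoting B. Its regret is

$$R(d,p)=L(d,p)-E\min\{Up,\,(1-U)(1-p)\},\tag{1}$$

where

$$L(d,p)=E[Up(1-d)+(1-U)(1-p)d].$$

Thus the two errors cost $U$ and $1-U$. I call welfare *symmetric* if $U\equiv ½$. Changing $p$ uniformly by at most $\eta$ changes regret by at most $\eta$.

The state space consists of all $p:X\to(0,1)$. The endpoints are excluded only to ensure that the logit estimand exists. With no data, the minimax regret of singleton rules is $M_0=E\min(U,1-U)$.

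### 2.2. Predictors and Thresholds

Let $z=z(x)$ be a vector of $K\ge2$ regressors whose first component is one, with $E(zz')$ finite and nonsingular. An *index* is a function $f=z'c$. Let

$$\omega=\sup_{c\ne0}P(z'c=0).$$

The regressors are *diffuse* if $\omega=0$. Equivalently, every nonconstant index has a continuous distribution. Polynomials in covariates with a joint density are an example.

The predictor is $F(z'b)$. Either $F(v)=½+v$ and estimation is by least squares, or $F$ is logistic and estimation is by maximum likelihood. In both cases, the limit estimate $b(p)$ is the unique solution of

$$E[zF(z'b)]=E(zp).\tag{2}$$

DM estimate their logit model by nonlinear least squares, which (2) does not cover.

The planner chooses a threshold function $t:X\to[-\infty,\infty]$ and uses the rule

$$d_b=1[F(z'b)>t]=1[z'b>\tau].$$

Here $\tau=F^{-1}(t)$, taken to be infinite when $t$ is outside the range of $F$. Define

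$$MR(t)=\sup_p R(d_{b(p)},p),\qquad M=\inf_t MR(t).$$

Infinite thresholds reproduce any no-data rule, so $M\le M_0$.

The marginal predictor $m=Ep$ is a useful benchmark. Let $U$ be constant, and assign B to everyone if $m>1-U$ and A otherwise. Then $L$ equals $(1-U)(1-m)$ in the first case and $Um$ in the second. Hence regret is at most $U(1-U)$.

### 2.3. The Breakdown Point

Define

$$\beta=\min\{Ee:\ e\text{ a fraction},\ f\text{ a nonzero index},\ E(e|f|)\ge ½E|f|\}.\tag{3}$$

The minimum exists because one may normalize $|c|=1$ and the set of fractions is weak\* compact. With diffuse regressors, $e$ may be taken to indicate the set where $|f|$ is largest. LAD regression recovers an index exactly if its values are corrupted on a set of probability less than $\beta$. This explains the name, but only (3) is used below.

## 3. Limit Regret with Optimized Thresholds

### 3.1. The Breakdown Formula

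**Proposition 1.** *Consider either estimator of Section 2.2.*

*(a) For any welfare function, $M\ge M_0-\kappa\beta-K\omega/2$, where $\kappa=\sup_x\min\{U(x),1-U(x)\}$.*

*(b) With symmetric welfare, $MR(½)\le(1-\beta)/2$.*

*Hence, with symmetric welfare and diffuse regressors,*

$$M=MR(½)=(1-\beta)/2.\tag{4}$$

Part (b) has a short derivation. With $t\equiv½$, the rule is $d=1[f>0]$ for $f=z'b(p)$. By (2),

$$E[f(p-½)]=E\{f[F(f)-½]\}\ge0.$$

If $b(p)=0$, the index $f=-1$ gives the same rule and has $E[f(p-½)]=0$. So $f$ may be taken to be nonzero.

Let $e=pd+(1-p)(1-d)$ be the probability that treatment matches the event. Then $f(p-½)=|f|(e-½)$, so $(f,e)$ is feasible in (3). It follows that

$$R\le L=(1-Ee)/2\le(1-\beta)/2.$$

Part (a) is proved in Supplemental Appendix A. The argument just given uses only one linear combination of the $K$ equations in (2). A lower bound needs a state satisfying all of them, for arbitrary thresholds. The proof first finds a state in which everyone whose prediction differs from the threshold receives the wrong treatment. It then breaks the remaining ties with an index chosen to make the correctly treated group as small as possible. The first-order conditions of that minimization turn out to be the $K$ required equations.

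Formula (4) has three implications. Tailoring thresholds to covariates gains nothing. Replacing the linear model by the logit model gains nothing. And adding regressors, while keeping them diffuse, enlarges the feasible set in (3) and so weakly raises $M$.

The proposition also covers finite covariate spaces. Suppose that any $K$ of the vectors $z(x)$ are linearly independent. Then $\omega\le(K-1)\max_xP(x)$, so (4) is a close approximation when cells are small.

### 3.2. Asymmetric Welfare

**Proposition 2.** *Let the regressors be diffuse, and consider either estimator.*

*(a) If $U(x)\le⅓$ for all $x$, or $U(x)\ge⅔$ for all $x$, then $M=M_0$.*

*(b) If $U$ is constant, then*

$$M\ \ge\ \min\{U,\ 1-U,\ \tfrac32U(1-U)\}.\tag{5}$$

*(c) Equality holds in (5) for least squares with $z=(1,x)'$ and $x$ uniform on an interval. When $⅓\le U\le⅔$, the threshold $1-U$ attains it.*

The proof is in Supplemental Appendix A. For constant $U$ between ⅓ and ⅔, part (b) says that every such model has limit MR at least fifty percent above that of the marginal predictor.

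Part (a) permits welfare to vary with $x$. It applies whenever the welfare-based thresholds $1-U(x)$ are all at most ⅓, as they would be if they were near the value 0.017 in the breast cancer guideline that DM discuss. It does not imply that clinical prediction models lack value. It implies that, with diffuse regressors and these estimators, a maximum-regret case for them must rest on restrictions on the state space.

## 4. Applications with Symmetric Welfare

### 4.1. Polynomial Regression

**Proposition 3.** *Let $x$ be uniform on $[-1,1]$ and $z=(1,x,\dots,x^k)'$, with $k\ge1$. Then $\beta=\sin^2[\pi/(2k+4)]$. Hence, with symmetric welfare and either estimator,*

$$M=\frac12\cos^2\frac{\pi}{2k+4}.\tag{6}$$

The proof is in Supplemental Appendix B. Each added power strictly raises limit MR, which approaches the regret of giving everyone the wrong treatment. This is compatible with consistency of series estimation in each fixed state, because the least favorable states change with $k$.

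Table 1. Limit MR with a Uniform Covariate and Symmetric Welfare

| Marginal predictor | Linear | Quadratic | Cubic | Quintic | Singleton rule, no data |
|---|---|---|---|---|---|
| 0.250 | 0.375 | 0.427 | 0.452 | 0.475 | 0.500 |

### 4.2. Normal Regressors

Let the nonconstant regressors be jointly normal. A nonconstant index is proportional to $W+a$, with $W$ standard normal. When $a=0$, the event $|W|>\sqrt{2\log2}$ carries half of $E|W|$ and has probability 0.239.

An intercept does not lower this known value. Choose $s$ so that $Y=|W+a|/s$ has the same mean as $|W|$. The log ratio of their densities at $v$ is a constant plus

$$\log\cosh(asv)-(s^2-1)v^2/2,$$

which is concave in $v^2$. So the density of $Y$ is the larger one on an interval, and $Y$ precedes $|W|$ in convex order. No upper tail of $Y$ then carries more than the upper tail of $|W|$ with the same probability. Hence $\beta\approx0.239$ and $M\approx0.380$, whatever the number of regressors.

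### 4.3. The Four-Point Design of DM

Let $x$ be uniform on $\{0,1,2,3\}$ and $z=(1,x)'$. Every index satisfies $f(0)+f(3)=f(1)+f(2)$, so no cell carries more than half of $E|f|$. Thus $\beta\ge¼$ and $MR(½)\le⅜$.

Now take

$$p=(1-\eta,\eta,\eta,1-\eta)+\varepsilon(x-½),\qquad 0<\varepsilon<\eta/3.$$

The least squares fit is $½+\varepsilon(x-½)$. For small $\eta$ it errs in three cells, and regret tends to ⅜ as $\eta\to0$. So the exact least squares value of $MR(½)$ is 0.375, for which the grid search of DM gives 0.34. Here $\omega=¼$, so Proposition 1(a) does not rule out the gains that DM find from moving the threshold.

## 5. Finite-Sample Regret

DM note in their footnote 3 that passage from finite-sample to limit regret is delicate when predictions equal thresholds. My proofs use states near such ties. Nevertheless, (4) describes large samples.

Let $MR_N(t)$ be maximum expected regret when the rule uses a least squares estimate from $N$ independent draws of $(y,x)$.

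**Proposition 4.** *With linear least squares, symmetric welfare, and fixed diffuse regressors,*

$$\lim_{N\to\infty}\ \inf_tMR_N(t)=\lim_{N\to\infty}MR_N(½)=(1-\beta)/2.$$

Thus the conclusion holds even if thresholds vary with sample size. The proof is in Supplemental Appendix A.

## 6. Conclusion

With diffuse regressors and an unrestricted state space, the prediction-threshold problem for linear least squares and logit maximum likelihood has an exact solution in two cases. Under symmetric welfare, the LAD breakdown point determines its value. When one error is always at least twice as costly as the other, its value is that of singleton choice with no data.

For welfare between these cases, I have obtained lower bounds in general and the exact value for least squares with one uniform regressor and constant welfare. I have not treated nonlinear least squares or the monotone state space, where the computations of DM are much more favorable to regression.

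## Supplemental Appendix A: Maximum Regret with Arbitrary Thresholds

The following fact is used twice. For a set $Z\subset X$, the vectors $E(1_Zzq)$, with $q$ a fraction, form a compact convex set. By separation, a vector $v$ belongs to it if and only if

$$v'c\le E[1_Z(z'c)^+]\quad\text{for all }c.\tag{A1}$$

A *configuration* $(d,Z,q)$ consists of a singleton rule, a set, and a fraction, with $q=1-d$ outside $Z$. Given an index $f$, let $d^f$ equal $d$ outside $Z$ and $1[f>0]$ on $Z$. A fraction $\tilde q$ *matches* $q$ if $E(z\tilde q)=E(zq)$.

### A.1. Reduction to Configurations

**Lemma 1.** *For every $t$ and $\eta\in(0,½)$, there is a configuration such that*

$$MR(t)\ge L(d^f,\tilde q)-\eta-K\omega/4$$

*for every index $f$ and every $\tilde q$ matching $q$.*

*Proof. Step 1: Construction.* Consider

$$\Lambda(b)=E\int_0^{z'b}\{F(v)-\eta-(1-2\eta)1[v<\tau]\}\,dv.$$

The integrand increases in $v$ and lies between $F(v)-1+\eta$ and $F(v)-\eta$. Hence $\Lambda$ is finite and convex, and it is at least $(\eta/2)E|z'b|$ minus a constant. Let $b$ minimize it. Set $d=d_b$ and $Z=\{z'b=\tau\}$.

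The derivative of $\Lambda$ in direction $-c$ is nonnegative. That is,

$$E\big[z'c\,\{F(z'b)-\eta-(1-2\eta)1[z'b<\tau]\}\big]\le(1-2\eta)E[1_Z(z'c)^+].$$

By (A1), there is a fraction $q$, equal to $1-d$ outside $Z$, such that

$$E[zF(z'b)]=E[z\{\eta+(1-2\eta)q\}].$$

*Step 2: Nearby states.* Let $f=z'c$ and let $\tilde q$ match $q$. With $H=E[zz'/(1+|z|)]$, define

$$p_\varepsilon=\eta+(1-2\eta)\tilde q+\frac{z'H^{-1}E[z\{F(z'b+\varepsilon f)-F(z'b)\}]}{1+|z|}.\tag{A2}$$

The last term is bounded by $C\varepsilon|c|$, where $C$ depends only on the distribution of $z$. For small $\varepsilon>0$, $p_\varepsilon$ is therefore a state, and $b(p_\varepsilon)=b+\varepsilon c$ by (2). The rules $d_{b+\varepsilon c}$ converge pointwise to $d^f$ as $\varepsilon\downarrow0$. Hence

$$MR(t)\ge R(d^f,\tilde q)-\eta.$$

*Step 3: Passing from $R$ to $L$.* The matching fractions form a weak\* compact convex set. Replace $\tilde q$ by an extreme point that maximizes the affine function $L(d^f,\cdot)$.

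The set $\{0<\tilde q<1\}$ cannot contain $K+1$ disjoint sets of positive probability. Otherwise, shrink them so that $\tilde q$ is bounded away from 0 and 1 on each. Some nonzero combination of their indicators is orthogonal to $z$, contradicting extremality.

So this set consists of at most $K$ atoms. On each atom $z$ is constant, so each has probability at most $\omega$. By (1), $L-R\le K\omega/4$. ∎

### A.2. Proof of Proposition 1(a)

**Lemma 2.** *Every configuration admits a nonzero index $f$ and a matching $\tilde q$ with*

$$L(d^f,\tilde q)\ge M_0-\kappa(\beta+\omega).$$

*Proof.* For a fraction $e$, let $q^{f,e}$ equal $e$ where $d^f=1$ and $1-e$ where $d^f=0$. Under $q^{f,e}$, treatment matches the event with probability $e$. Define

$$\Gamma(f,e)=E[f(q-q^{f,e})].$$

Explicitly,

$$\Gamma(f,e)=E\big[1_Z\{(q-½)f+(½-e)|f|\}\big]-E[1_{Z^c}(2d-1)ef].\tag{A3}$$

Note that $\Gamma(f,0)\ge0$. Consider minimizing $Ee$ over fractions $e$ and indices with $|c|=1$, subject to $\Gamma(f,e)\le0$.

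*The value is at most $\beta$.* Let $(f^*,e^*)$ solve (3). Let $e_\pm$ equal $e^*$ on $Z\cup\{\pm(2d-1)f^*>0\}$ and zero elsewhere. By (A3),

$$\Gamma(f^*,e_+)+\Gamma(-f^*,e_-)=E[1_Z(1-e^*)|f^*|]-E(e^*|f^*|)\le0.$$

So one of these two pairs is feasible. By compactness there is a minimizer $(f_0,e_0)$, and $Ee_0\le\beta$.

*The minimizer yields a match.* Suppose that $\Gamma(f,e_0)<0$ for some $f$. Then $e_0\ne0$, and a slightly smaller multiple of $e_0$ would be feasible, a contradiction. Hence $f_0$ minimizes $\Gamma(\cdot,e_0)$ over all indices, with value zero.

Let $D=Z\cap\{f_0=0\}$ and $q_0=q^{f_0,e_0}$. The derivative in the direction of any index $h$ is nonnegative:

$$E[1_{D^c}h(q-q_0)]+E\big[1_D\{(q-½)h+(½-e_0)|h|\}\big]\ge0.$$

Dropping the term in $e_0$ and replacing $h$ by $-h$ gives

$$E[h(q-1_{D^c}q_0)]\le E(1_Dh^+).$$

By (A1), $q_0$ can be altered on $D$ to give a fraction $\tilde q$ that matches $q$. Since $P(D)\le\omega$,

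$$L(d^{f_0},\tilde q)\ge E[1_{D^c}\min(U,1-U)(1-e_0)]\ge M_0-\kappa(\beta+\omega).\qquad ∎$$

Combine the two lemmas and let $\eta\to0$. Part (a) follows because $\kappa\omega+K\omega/4\le K\omega/2$.

### A.3. Proof of Proposition 2

**Lemma 3.** *Let $\omega=0$. Every configuration admits an index $f$, a matching $\tilde q$ equal to $q$ outside $Z$, and a partition $Z=Z_1\cup Z_2\cup Z_3$ with $P(Z_1)\le P(Z_3)$, such that almost everywhere*

$$(d^f,\tilde q)=(0,0)\text{ on }Z_1,\qquad(0,1)\text{ on }Z_2,\qquad(1,0)\text{ on }Z_3.$$

*Proof.* Assume $P(Z)>0$, since otherwise there is nothing to prove. Take expectations conditional on $Z$, and let $m=Eq$. If $m=0$, use $f=1$. If $m=1$, use $f=-1$.

Now let $0<m<1$. Define

$$T_v(f)=\min\{E(fe):e\text{ a fraction},\ Ee=v\}.$$

A nonconstant index has a continuous distribution, so the minimizer is unique. It indicates the lowest fraction $v$ of the population ranked by $f$. Thus the concave function $T_v$ is differentiable in $c$ at such an index, with gradient $E(ze)$.

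For $0\le u\le(1-m)/2$, let

$$\Psi(f,u)=T_{u+m}(f)-T_u(f)-E(fq).$$

This function is continuous. It is positively homogeneous in $f$ and unchanged when a constant is added to $f$. At $u=0$ it is nonpositive. At $u=(1-m)/2$ it is odd in $f$. Hence there is a $u$ at which its maximum over indices with unit slope vector is zero.

A maximizing index $f$ then maximizes $\Psi(\cdot,u)$ over all indices, so the gradient vanishes there. Let $Z_1$ be the lowest fraction $u$ ranked by $f$, let $Z_2$ be the next fraction $m$, and let $Z_3$ be the rest. The vanishing gradient says that $E(z1_{Z_2})=E(zq)$. Set $\tilde q=1_{Z_2}$ on $Z$, and shift the intercept so that $Z\cap\{f>0\}=Z_3$. ∎

Applying the lemma to $(1-d,Z,1-q)$ and reversing the sign of $f$ gives a mirror statement, with 0 and 1 exchanged in all three pairs.

*Part (a).* Let $U\le⅓$. Outside $Z$ the treatment is wrong and costs at least $U$. By Lemma 3,

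$$L\ge EU+E[1_{Z_3}(1-2U)]-E(1_{Z_1}U)\ge EU=M_0.$$

Now apply Lemma 1. The mirror statement covers $U\ge⅔$.

*Part (b).* Write $\theta=1-U$. Outside $Z$, loss is at least $\min(U,\theta)$. Conditional on $Z$, Lemma 3 or its mirror gives loss at least

$$\max\{Um+\theta(1-m)/2,\ \ Um/2+\theta(1-m)\}.$$

This is piecewise linear in $m$, with its only kink at $m=\theta$. Its values at $m=0,\theta,1$ are $\theta,\frac32U\theta,U$. Lemma 1 now gives (5).

*Part (c).* By part (a), it suffices to show that $MR(\theta)\le\frac32U\theta$ when $⅓\le U\le⅔$. Take $x$ uniform on $[0,1]$, and let $m=Ep$. The fit has mean $m$. If almost everyone receives the same treatment, the rule therefore agrees with the marginal rule, and regret is at most $U\theta$.

Otherwise, reflecting $x$ if necessary, write the fit as $\theta+\lambda(x-½-w)$, with $\lambda>0$ and $|w|<½$. Then $\Delta:=\theta-m=\lambda w$.

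Let $a=E[p(1-d)]$ and $a'=E[(1-p)d]$, so that $a'-a=½-w-m$. Every person given A lies to the left of every person given B. Hence

$$\frac{\lambda}{12}=\operatorname{Cov}(p,x)=\frac{m(1-m)}2-\iint_{x<v}p(x)[1-p(v)]\,dx\,dv\le\frac{m(1-m)}2-aa'.$$

Combining this with $(m-a)(1-m-a')\ge0$ gives

$$(1-m)a+ma'\le\tfrac32m(1-m)-\lambda/12.$$

Since $L=(1-m)a+ma'+\Delta(a'-a)$, substituting $m=\theta-\Delta$ yields

$$L\le\tfrac32U\theta+\lambda\big[w(\theta-U)-w^2-\tfrac1{12}\big]-\Delta^2/2.$$

The bracket is at most $(\theta-U)^2/4-1/12$, which is negative. ∎

### A.4. Proof of Proposition 4

*Upper bound.* Let $\xi$ be the sample mean of $z(y-½)$ minus its expectation. The sampling expectation of $|\xi|$ is $O(N^{-1/2})$, uniformly over states. Put $\gamma=|\xi|/\min_{|c|=1}E|z'c|$.

Apply the derivation of Proposition 1(b) to the sample normal equations. The estimated rule is $1[f>0]$ for a nonzero index satisfying $E(e|f|)\ge(½-\gamma)E|f|$. If $2\gamma\le1$, the fraction $e+2\gamma(1-e)$ is feasible in (3). So $Ee\ge\beta-2\gamma$ in every case, and regret is at most $(1-\beta)/2+\gamma$.

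*Lower bound.* Fix $\eta$ and a large integer $J$. Given any $t$, take $b,d,q$ from Lemma 1. The intervals $(\varepsilon/J,\varepsilon J]$, for $\varepsilon=J^{-2},J^{-4},\dots,J^{-2J}$, are disjoint. Choose one that contains $|z'b-\tau|$ with probability at most $1/J$.

Enlarge $Z$ to $\{|z'b-\tau|\le\varepsilon/J\}$. This is still a configuration. Lemma 2 and Step 3 of Lemma 1 give a unit vector $c$ and a matching $\tilde q$ with $R(d^f,\tilde q)\ge(1-\beta)/2$. If $CJ^{-2}<\eta$, then $p_\varepsilon$ in (A2) is a state.

The estimate $\hat b$ is consistent uniformly over states, because $y$ is bounded and the distribution of $z$ is fixed. So, in state $p_\varepsilon$, the event $|\hat b-b-\varepsilon c|\le\varepsilon/J^2$ has probability tending to one, uniformly in $t$. On this event the estimated rule equals $d^f$ wherever

$$|z|\le J/2,\qquad|z'c|>2/J,\qquad|z'b-\tau|\notin(\varepsilon/J,\varepsilon J].$$

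The excluded probability tends to zero as $J\to\infty$. This holds uniformly in $c$, because $\omega=0$ and the unit sphere is compact. Letting $N\to\infty$, then $J\to\infty$, then $\eta\to0$ gives

$$\liminf_N\ \inf_tMR_N(t)\ge(1-\beta)/2.\qquad ∎$$

## Supplemental Appendix B: The Breakdown Point of Polynomial Regression

Put

$$n=k+2,\qquad\delta=\frac{\pi}{2n},\qquad\ell=4\sin^2\delta.$$

Call $r:[-1,1]\to[-1,1]$ *admissible* if it is orthogonal to all polynomials of degree at most $k$. Let $\tilde r$ be the odd $2\pi$-periodic extension of $r(\cos\phi)$, $0<\phi<\pi$. The ratio $\sin(j\phi)/\sin\phi$ is a polynomial of degree $j-1$ in $\cos\phi$. So $r$ is admissible exactly when $\tilde r$ has no Fourier frequencies below $n$.

### B.1. The Upper Bound

The classical function $r(\cos\phi)=\operatorname{sign}\sin n\phi$ is admissible. Let

$$f(x)=\prod_{j=2}^{k+1}(x-\cos2j\delta).$$

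Its sign agrees with $r$ on $(\cos2\delta,1)$ and is opposite elsewhere. Since $\int rf=0$, that interval carries half of $\int|f|$. Its probability is $\sin^2\delta$, so $\beta\le\sin^2\delta$.

When $k=1$, Propositions 1 and 2(c) give $\beta=¼$, as claimed. Assume henceforth that $k\ge2$, so that $\delta\le\pi/8$.

### B.2. Reduction to a Covering Problem

Let $(f,e)$ solve (3). Then $E[(1-2e)|h|]\ge0$ for every index $h$, since otherwise $e$ could be scaled down. Equality holds at $h=f$. Differentiating there shows that $r=(1-2e)\operatorname{sign}f$ is admissible. Moreover,

$$\int_{-1}^1r\operatorname{sign}f=2-4\beta.$$

Define

$$G(a)=\int_a^1r,\qquad I(a)=\big[a-|G(a)|,\ a+|G(a)|\big].$$

The function $G$ is 1-Lipschitz and vanishes at $\pm1$, so $I(a)\subset[-1,1]$.

Let $\Omega$ be the union of the intervals $I(a)$ over the at most $k$ zeros of $f$ in $(-1,1)$. These zeros divide $[-1,1]$ into segments. On each segment $[a,a']$,

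$$\Big|\int_a^{a'}r\Big|\le\min\{a'-a,\ |G(a)|+|G(a')|\}\le|\Omega\cap[a,a']|.$$

Summing gives $2-4\beta\le|\Omega|$. It remains to show that $\Omega$ leaves length at least $\ell$ uncovered.

To do so, I construct a measure $\mu$ that is dominated by length, has total mass $(k+1)\ell$, and satisfies

$$\mu[I(a)]\le\ell\quad\text{for every }a.\tag{B1}$$

Then the complement of $\Omega$ has $\mu$-measure, and hence length, at least $\ell$. This gives $\beta\ge\ell/4=\sin^2\delta$.

Let $\chi(\phi)=\cos\phi/\cos\delta$. Then

$$\chi(\delta)=1,\qquad\chi(3\delta)=1-\ell,\qquad\chi(\pi-3\delta)=-1+\ell.$$

On $[-1,-1+\ell]$ and $[1-\ell,1]$, let $\mu$ be Lebesgue measure. Between them, let $\mu$ be the image under $\chi$ of the measure with density $\ell/(2\delta)$ on $[3\delta,\pi-3\delta]$.

The total mass is $2\ell+(n-3)\ell=(k+1)\ell$. The measure is dominated by length because, on $[3\delta,\pi-3\delta]$,

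$$|\chi'|\ge\frac{\sin3\delta}{\cos\delta}\ge2\sin\delta\ge\frac{\ell}{2\delta}.$$

### B.3. Proof of (B1)

Admissibility and $\mu$ are invariant under reflection. So take $a=\cos\alpha$ with $0\le\alpha\le\pi/2$.

**Case I: $\alpha\le2\delta$.** Here $I(a)\subset[2a-1,1]\subset[1-\ell,1]$, which has measure $\ell$.

**Case II: $\alpha\ge4\delta$.** The bound on $G$ needed here is of a classical kind, but I derive it to fix the constant.

I use the inequality of Favard (1936); see DeVore and Lorentz (1993, Chapter 7). Suppose that a $2\pi$-periodic function is bounded by one and has no frequencies below $n$. Then its mean-zero periodic antiderivative of order $2j$ is bounded by $s_j\delta^{2j}$, where $\sec\delta=\sum_{j\ge0}s_j\delta^{2j}$.

Let $\tilde r_{2j}$ denote these antiderivatives of $\tilde r$, and let $u=\sum_{j\ge1}(-1)^{j-1}\tilde r_{2j}$. Then $u$ is odd and periodic, $u''+u=\tilde r$, and $|u|\le\sec\delta-1$. I claim that

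$$u'^2+(|u|+1)^2\le\sec^2\delta.$$

By changing signs and reversing direction, it suffices to check a point where $u\ge0$ and $u'\ge0$. From there to the next zero of $u'$, the derivative of $u'^2+(u+1)^2$ is $2u'(u''+u+1)\ge0$. At that zero the claim holds, so it holds at the initial point.

The Cauchy–Schwarz inequality now gives $|u'|\tan\delta+|u|+1\le\sec^2\delta$. Equivalently, $|u'|+|u|\cot\delta\le\tan\delta$. Therefore

$$|G(a)|=\Big|\int_0^\alpha(u''+u)\sin\phi\,d\phi\Big|=|u'(\alpha)\sin\alpha-u(\alpha)\cos\alpha|\le\tan\delta\sin\alpha.$$

Thus $I(a)\subset[\chi(\alpha+\delta),\chi(\alpha-\delta)]$. This interval has measure $\ell$, because $[\alpha-\delta,\alpha+\delta]\subset[3\delta,\pi-3\delta]$.

**Case III: $2\delta<\alpha<4\delta$.** The preceding bound is too weak here. I compare $r$ with a canonical sign function, following Markov's method (Krein and Nudelman, 1977).

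For $\gamma>0$, let

$$\vartheta(\phi)=n\phi+2\arctan[\tan(\phi/2)/\gamma].$$

It increases from $0$ to $(n+1)\pi$ on $[0,\pi]$. With $\zeta=e^{i\phi}$ and $\rho=(1-\gamma)/(1+\gamma)$,

$$e^{i\vartheta}=\zeta^n\frac{\zeta-\rho}{1-\rho\zeta}.$$

So no function $\sin j\vartheta$, $j\ge1$, has frequencies below $n$. The boundedly convergent Fourier series of the square wave then shows that $r_\gamma(\cos\phi)=\operatorname{sign}\sin\vartheta(\phi)$ is admissible. It changes sign at the points $x_j=\cos\phi_j$, where $\vartheta(\phi_j)=j\pi$, $j=1,\dots,n$. Since $\pi<n\alpha<2\pi$, we may choose $\gamma$ so that $\phi_2=\alpha$.

The polynomial

$$g(x)=\prod_{j=3}^n\frac{x-x_j}{x_1-x_j}$$

has degree $k$ and increases on $[x_3,1]$. Hence $1[x>a]-g$ has the sign of $-r_\gamma$. Admissibility of $r$ and $r_\gamma$ gives

$$|G(a)|\le\int\big|1[x>a]-g\big|=-\int_a^1r_\gamma=2x_1-a-1.$$

Define $\sigma=2(1-x_1)/\ell$. Then

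$$I(a)\subset[\,2a-(1-\sigma\ell),\ 1-\sigma\ell\,].\tag{B2}$$

Next write $\phi_1=2\delta w$ and $\alpha=2\delta(1+v)$, with $w,v\in(0,1)$. I claim that

$$v\le w^2\le\sigma<1.\tag{B3}$$

The last two inequalities hold because $\sigma=\sin^2(\delta w)/\sin^2\delta$. For the first, the equations defining $\phi_1$ and $\phi_2$ give

$$\gamma=\tan(\delta w)\tan(\pi w/2)=\tan[\delta(1+v)]\tan(\pi v/2).$$

Since $(\tan s)/s$ increases on $(0,\pi/2)$, it follows that $(1+v)\tan(\pi v/2)\le w\tan(\pi w/2)$. Also, the function

$$\frac{(1-s^2)\tan(\pi s/2)}{s}=\frac4\pi\sum_{j\ge1,\ j\text{ odd}}\frac{1-s^2}{j^2-s^2}$$

decreases on $(0,1)$. Comparing its values at $w$ and $w^2$ gives $w\tan(\pi w/2)\le(1+w^2)\tan(\pi w^2/2)$. Hence $v\le w^2$, proving (B3).

By (B3),

$$2a\ge2\cos(2\delta+2\delta\sigma)=\chi(\delta+2\delta\sigma)+\chi(3\delta+2\delta\sigma).$$

Concavity of $\chi$ on $[\delta,3\delta]$ gives $\chi(\delta+2\delta\sigma)\ge1-\sigma\ell$. So (B2) implies

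$$I(a)\subset[\chi(3\delta+2\delta\sigma),\ 1-\sigma\ell].$$

The part of this interval above $1-\ell$ has measure $(1-\sigma)\ell$. The part below has measure $\sigma\ell$, since $5\delta\le\pi-3\delta$. This proves (B1) and completes the proof of Proposition 3. ∎

## References

Ben-David, S., D. Loker, N. Srebro, and K. Sridharan (2012), "Minimizing the Misclassification Error Rate Using a Surrogate Convex Loss," arXiv:1206.6442.

Benyamini, Y., A. Kroó, and A. Pinkus (2012), "$L^1$-Approximation and Finding Solutions with Small Support," *Constructive Approximation*, 36, 399–431.

DeVore, R. and G. Lorentz (1993), *Constructive Approximation*, Springer.

Dominitz, J. and C. Manski (2025), "Regret in Treatment Choice when Welfare Varies with an Uncertain Event: The Prediction-Threshold Problem," arXiv:2512.19824.

Dwork, C., F. McSherry, and K. Talwar (2007), "The Price of Privacy and the Limits of LP Decoding," *Proceedings of STOC*, 85–94.

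Elliott, G. and R. Lieli (2013), "Predicting Binary Outcomes," *Journal of Econometrics*, 174, 15–26.

Ellis, S. and S. Morgenthaler (1992), "Leverage and Breakdown in $L_1$ Regression," *Journal of the American Statistical Association*, 87, 143–148.

Favard, J. (1936), "Application de la formule sommatoire d'Euler à la démonstration de quelques propriétés extrémales des intégrales des fonctions périodiques ou presque-périodiques," *Matematisk Tidsskrift B*, 81–94.

He, X., J. Jurečková, R. Koenker, and S. Portnoy (1990), "Tail Behavior of Regression Estimators and Their Breakdown Points," *Econometrica*, 58, 1195–1214.

Karmalkar, S. and E. Price (2019), "Compressed Sensing with Adversarial Sparse Noise via L1 Regression," arXiv:1809.08055.

Krein, M. and A. Nudelman (1977), *The Markov Moment Problem and Extremal Problems*, American Mathematical Society.

Long, P. and R. Servedio (2010), "Random Classification Noise Defeats All Convex Potential Boosters," *Machine Learning*, 78, 287–304.

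Manski, C. (2009), "Diversified Treatment under Ambiguity," *International Economic Review*, 50, 1013–1041.

Mizera, I. and C. Müller (1999), "Breakdown Points and Variation Exponents of Robust M-Estimators in Linear Models," *Annals of Statistics*, 27, 1164–1177.

Nakatsukasa, Y. and A. Townsend (2021), "Error Localization of Best $L_1$ Polynomial Approximants," *SIAM Journal on Numerical Analysis*, 59, 314–333.

Stoye, J. (2009), "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.
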